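# MINIMUM-NORM SOLUTIONS OF UNDERSAMPLED UNCORRELATED LINEAR DISCRIMINANT ANALYSIS PROBLEMS IN EVERY REDUCED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Goh, and Hung proved that the solutions of uncorrelated linear discriminant analysis (ULDA) with minimum Frobenius norm are those with minimum nuclear norm. These solutions have $q$ columns, where $q$ is the rank of the between-class scatter matrix. We treat every unitarily invariant norm and every prescribed number of columns $l$ up to the rank $\gamma$ of the total scatter matrix. The results are as follows: (i) the least value of each singular value over all solutions is given by a formula, with a necessary and sufficient condition for one solution to attain all these values; (ii) for almost every data matrix, the Frobenius and nuclear norm minimizers coincide if and only if $l\le q$ or $l=\gamma$; (iii) for every data matrix, the leading $l$ columns of one explicit matrix are within a factor $\sqrt2$ of the minimum for all $l$ and all unitarily invariant norms, and this factor is sharp for that matrix; (iv) when the number of classes is part of the input, minimizing the nuclear norm is NP-hard already for $l=q+1$, and deciding whether the two norms have a common minimizer is coNP-hard.

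**Key words.** uncorrelated linear discriminant analysis, unitarily invariant norm, singular values, NP-hardness

**AMS subject classifications.** 15A18, 15A60, 62H30, 65F15, 68Q17

## 1. Introduction.

Linear discriminant analysis (LDA) maps labeled data to a space of low dimension while keeping the classes apart. When there are fewer samples than variables, the scatter matrices are singular and the classical method must be modified. Two established modifications are null space LDA [8] and uncorrelated LDA (ULDA) [7], [9]. The latter requires the extracted features to be uncorrelated on the training set.

For undersampled data the ULDA problem has infinitely many solutions, so a rule for choosing one is needed. Chu, Goh, and Hung [5] parameterized the solutions and justified the choice of a minimum-norm one. In particular, they showed that the Frobenius and nuclear norms select the same transformations. Zhang and Chu [4] later obtained sparse transformations by minimizing the entrywise $\ell_1$-norm over solutions of minimum dimension.

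In both works the selected transformation has exactly $q$ columns, where $q$ is the rank of the between-class scatter matrix. The number $l$ of features is, however, often prescribed. Visualization calls for $l=2$ or $3$, and in [5, Table 6] the best reported accuracy on each data set occurs at some $l>q$. The theorem in [5] does not say which solution is smallest for such $l$, or whether the answer depends on the norm. Common minimizers of all unitarily invariant norms have been studied for matrix nearness problems [1], but we know of no earlier answer to these questions for ULDA.

Let $\gamma$ be the rank of the total scatter matrix, so that the feasible dimensions are $1\le l\le\gamma$. We obtain the following results.

(i) For all data and all $l$, we determine the least value of each singular value over the solution set, and we decide when one solution attains all these values (Theorems 4 and 5). Such a solution always exists for $l=q$. Thus the norm statement of [5] extends from two norms to all unitarily invariant norms. For affinely independent data it also extends to every $l\le q$.

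(ii) For almost every data matrix, the Frobenius and nuclear norms have the same minimizers when $l\le q$ or $l=\gamma$, and no common minimizer otherwise (Theorem 6).

(iii) For all data, one nested family of solutions is minimal in the Frobenius norm, within $2^{|1/p-1/2|}$ of the minimum in the Schatten $p$-norm, and within $\sqrt2$ of the minimum in every unitarily invariant norm. These factors are sharp for this family. No selection rule can replace $\sqrt2$ by a constant below $(1+1/\sqrt2)^{1/2}$ (Theorem 7).

(iv) If the number of classes may grow, exact minimization of the nuclear norm is NP-hard for $l=q+1$. It is coNP-hard to decide whether the two norms have a common minimizer in that dimension (Theorem 8).

## 2. Uncorrelated LDA.

Let $A=[a_1\ \cdots\ a_n]\in\mathbf R^{m\times n}$, $m>n$, have its columns divided into $k\ge2$ classes of sizes $n_1,\dots,n_k$. With class means $c^{(i)}$ and overall mean $c$, set

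$$S_b=\sum_{i=1}^k n_i(c^{(i)}-c)(c^{(i)}-c)^T,\qquad S_t=\sum_{j=1}^n(a_j-c)(a_j-c)^T.$$

The within-class scatter matrix $S_w=S_t-S_b$ is positive semidefinite. Write $q=\operatorname{rank}(S_b)$ and $\gamma=\operatorname{rank}(S_t)$, and assume $q\ge1$. For $1\le l\le\gamma$, let $\mathcal S_l$ be the solution set of

$$\max\{\operatorname{Trace}(G^TS_bG):\ G\in\mathbf R^{m\times l},\ G^TS_tG=I_l\}.\tag{1}$$

By simultaneous diagonalization [7], there is $\Gamma=[g_1\ \cdots\ g_\gamma]$ with

$$\operatorname{range}(\Gamma)=\operatorname{range}(S_t),\qquad \Gamma^TS_t\Gamma=I,\qquad \Gamma^TS_b\Gamma=\operatorname{diag}(\rho_1,\dots,\rho_\gamma),\tag{2}$$

where $\rho_1\ge\cdots\ge\rho_q>0$ and $\rho_i=0$ for $i>q$. Columns sharing a value of $\rho_i$ may be rotated among themselves. We call $\Gamma$ *ordered* if the columns in each such group are mutually orthogonal and have nondecreasing lengths. We write $G_l$ for the first $l$ columns of an ordered $\Gamma$.

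When $l$ is left free, the solution set is $\mathcal S_q\cup\cdots\cup\mathcal S_\gamma$. Theorem 8 of [5] states that, for $G$ in this union, the following are equivalent:

- $G$ has minimum Frobenius norm;
- $G$ has minimum nuclear norm;
- $G=G_qZ$ with $Z$ orthogonal;
- $G$ maximizes $\operatorname{Trace}(G^TS_bG)/\operatorname{Trace}(G^TS_wG)$ and reproduces the nearest-centroid rule defined by the pseudoinverse of $S_t$.

The trace ratio is constant on each $\mathcal S_l$, so it cannot select a solution once $l$ is fixed. We therefore study the norms.

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in **nondecreasing** order. Coordinate vectors are denoted by $f_i$, and $|x|$ is Euclidean length. The Schatten norms are $\|\cdot\|_p$. In particular, $\|\cdot\|_\star=\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_F=\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the spectral norm. A solution is *minimal* for a norm if it minimizes that norm over $\mathcal S_l$.

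A unitarily invariant norm is *strictly monotone* if $\sigma(X)\le\sigma(Y)$ entrywise and $\sigma(X)\ne\sigma(Y)$ imply $\|X\|<\|Y\|$. The Schatten norms with $p<\infty$ are examples.

The Ky Fan norm $\|X\|_{(j)}$ is the sum of the $j$ largest singular values. We use two facts from [10, Chapter IV]. The first is Fan dominance: if $\|X\|_{(j)}\le\|Y\|_{(j)}$ for all $j$, then $\|X\|\le\|Y\|$ for every unitarily invariant norm. The second is

$$\|X\|_{(j)}=\min\{\|X'\|_\star+j\|X''\|_\infty:\ X=X'+X''\}.\tag{3}$$

## 3. New results.

Fix $l$ and any $\Gamma$ satisfying (2), ordered or not. Put

$$a=\#\{i:\rho_i>\rho_l\},\qquad b=\#\{i:\rho_i\ge\rho_l\},\qquad r=l-a,\qquad d=b-a,$$

so that $1\le r\le d$. Define $\Gamma_1=[g_1\ \cdots\ g_a]$, $\Gamma_2=[g_{a+1}\ \cdots\ g_b]$, and

$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}=[\Gamma_1\ \ \Gamma_2]^T[\Gamma_1\ \ \Gamma_2],\qquad X(W)=[\Gamma_1\ \ \Gamma_2W].$$

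Throughout, $W\in\mathbf R^{d\times r}$ has orthonormal columns. Blocks with a dimension equal to zero are omitted.

We begin with three lemmas. The first rests on the equality case of Ky Fan's maximum principle [11]. For $l\ge q$ its parameterization is that of [5, Theorem 4].

**Lemma 1.** *The elements of $\mathcal S_l$ are the matrices*

$$G=X(W)Z+\mathcal N,\qquad Z\in\mathbf R^{l\times l}\ \text{orthogonal},\qquad S_t\mathcal N=0.$$

*They satisfy*

$$\sigma_i(G)\ge\sigma_i(X(W)),\qquad i=1,\dots,l.\tag{4}$$

*Such a $G$ is minimal for the Frobenius norm if and only if $\mathcal N=0$ and $\operatorname{range}(W)$ is spanned by eigenvectors of $M_{22}$ for its $r$ smallest eigenvalues. In particular, $G_l$ is minimal for the Frobenius norm.*

*Proof.* Write $G=\Gamma Y+\mathcal N$ with $S_t\mathcal N=0$. Then $S_b\mathcal N=0$ and $\Gamma^T\mathcal N=0$, and the constraint in (1) becomes $Y^TY=I$. The diagonal entries of the projector $P=YY^T$ lie in $[0,1]$ and sum to $l$. Hence

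$$\sum_{i\le l}\rho_i-\operatorname{Trace}(G^TS_bG)=\sum_{i\le a}(\rho_i-\rho_l)(1-P_{ii})+\sum_{i>b}(\rho_l-\rho_i)P_{ii}\ge0.$$

Equality holds exactly when $\operatorname{range}(Y)$ contains $f_1,\dots,f_a$ and lies in the span of $f_1,\dots,f_b$. This is the stated parameterization.

The identity $G^TG=Z^TX(W)^TX(W)Z+\mathcal N^T\mathcal N$ gives (4), and also

$$\|G\|_F^2=\operatorname{Trace}(M_{11})+\operatorname{Trace}(W^TM_{22}W)+\|\mathcal N\|_F^2.$$

The same equality case, applied to $-M_{22}$, identifies the minimizers. ∎

By (4) and compactness, every unitarily invariant norm attains its minimum over $\mathcal S_l$ at some $X(W)$.

Let $\Omega=[\Omega_b\ \ \Omega_w]\in\mathbf R^{n\times(n-1)}$ have orthonormal columns, chosen as follows. The $k-1$ columns of $\Omega_b$ span the vectors that are constant on each class and have sum zero. The $n-k$ columns of $\Omega_w$ span the vectors that have sum zero on each class. The columns of $A$ are affinely independent exactly when $A\Omega$ has full column rank.

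**Lemma 2.** *Suppose $B=A\Omega$ has full column rank. Then $q=k-1$, $\gamma=n-1$, and $\Gamma=B(B^TB)^{-1}$ satisfies (2) with $\rho_1=\cdots=\rho_q=1$. Every $\Gamma\in\mathbf R^{m\times(n-1)}$ of full column rank arises in this way, from*

$$A=\Gamma(\Gamma^T\Gamma)^{-1}\Omega^T.\tag{5}$$

*Proof.* We have $S_t=BB^T$, $S_b=B\operatorname{diag}(I_{k-1},0)B^T$, and $\Gamma^TB=I$. These identities give the first assertion. For the matrix (5), $B=\Gamma(\Gamma^T\Gamma)^{-1}$, and so $B(B^TB)^{-1}=\Gamma$. ∎

The Schatten norm estimates in the next lemma are of the kind proved by Bhatia and Kittaneh [12]. The passage to other norms is a standard interpolation argument.

**Lemma 3.** *Let $\|C\|_\infty\le1$, and define $\mathcal T_C([Y_1\ \ Y_2])=[Y_1\ \ CY_2]$. Then*

$$\|\mathcal T_C(Y)\|_p\le2^{|1/p-1/2|}\|Y\|_p\quad(1\le p\le\infty),$$

*and $\|\mathcal T_C(Y)\|\le\sqrt2\,\|Y\|$ for every unitarily invariant norm.*

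*Proof.* For $2\le p<\infty$,

$$\begin{aligned}\|\mathcal T_C(Y)\|_p^2&=\|Y_1Y_1^T+CY_2Y_2^TC^T\|_{p/2}\le\|Y_1\|_p^2+\|Y_2\|_p^2\\&\le2^{1-2/p}(\|Y_1\|_p^p+\|Y_2\|_p^p)^{2/p}\le2^{1-2/p}\|Y\|_p^2.\end{aligned}$$

The last step holds because deleting the off-diagonal blocks of $Y^TY$ does not increase its Schatten $p/2$-norm. The case $p=\infty$ follows by taking a limit. The adjoint of $\mathcal T_C$ is $\mathcal T_{C^T}$, so duality covers $1\le p\le2$.

In particular, the factor is $\sqrt2$ for $p=1$ and $p=\infty$. Applying $\mathcal T_C$ to an optimal splitting of $Y$ in (3) gives $\|\mathcal T_C(Y)\|_{(j)}\le\sqrt2\|Y\|_{(j)}$. Fan dominance completes the proof. ∎

We can now minimize each singular value.

**Theorem 4.** *For every data matrix and $1\le i\le l\le\gamma$,*

$$\min_{G\in\mathcal S_l}\sigma_i(G)=\tau_i,\qquad \tau_i^2=\max\{\lambda_i(M),\ \lambda_{i-r}(M_{11})\},\tag{6}$$

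*where the second term is omitted if $i\le r$. In particular, the minimum spectral norm is $\tau_l$.*

*Proof.* The matrix $X(W)^TX(W)$ is the compression of $M$ to $\operatorname{range}(\operatorname{diag}(I_a,W))$. It has $M_{11}$ as a principal submatrix of order $l-r$. Cauchy interlacing, used twice, and (4) give $\sigma_i(G)\ge\tau_i$.

To attain the bound we enlarge a nonpositive subspace of an indefinite form, a classical device [6]. On $\mathbf R^b$ set

$$\varphi(x,y)=x^T(M-\tau_i^2I)y,\qquad \mathcal U=\operatorname{span}(f_1,\dots,f_a),\qquad j=\max\{i-r,0\}.$$

Let $\mathcal L\subseteq\mathcal U$ be the $j$-dimensional span of eigenvectors of $M_{11}$ for its $j$ smallest eigenvalues, padded with zeros. Let $\mathcal K$ be the sum of the eigenspaces of $M$ with eigenvalues at most $\tau_i^2$, and let $\Pi$ be the orthogonal projector onto $\mathcal K$. Then $\dim\mathcal K\ge i$. The form $\varphi$ is nonpositive on $\mathcal L$ and on $\mathcal K$, and is positive definite on $\mathcal K^\perp$. Hence $\Pi$ is injective on $\mathcal L$.

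Define $\mathcal K_0=\{y\in\mathcal K:\varphi(x,y)=0\text{ for all }x\in\Pi\mathcal L\}$. For $y\in\mathcal K$, minimizing $-\varphi(y-x,y-x)$ over $x\in\Pi\mathcal L$ is a linear least squares problem. Its normal equations say that $y-x\in\mathcal K_0$. Thus $\mathcal K=\Pi\mathcal L+\mathcal K_0$, and we can choose $\mathcal L'\subseteq\mathcal K_0$ with

$$\dim\mathcal L'=i-j,\qquad \mathcal L'\cap\Pi\mathcal L=\{0\}.$$

It follows that $\mathcal L\cap\mathcal L'=\{0\}$. For $x\in\mathcal L$ and $y\in\mathcal L'$ we have $\varphi(x,y)=\varphi(\Pi x,y)=0$. So $\varphi$ is nonpositive on the $i$-dimensional space $\mathcal L+\mathcal L'$.

Since $i-j\le r$, there is a $W$ such that $\operatorname{range}(\operatorname{diag}(I_a,W))$ contains $\mathcal U+\mathcal L'$. The Courant–Fischer theorem gives $\sigma_i(X(W))\le\tau_i$. ∎

**Theorem 5.**

(i) *Some solution attains all the minima in (6) if and only if*

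$$\|G_l\|_F^2=\tau_1^2+\cdots+\tau_l^2.\tag{7}$$

(ii) *Condition (7) holds if $a=0$ or $l=b$. In particular, it holds for $l=q$ and $l=\gamma$ for all data, and for every $l\le q$ when the data are affinely independent.*

(iii) *If (7) holds, the following statements about $G\in\mathcal S_l$ are equivalent:*

- (a) *$G$ is minimal for the Frobenius norm;*
- (b) *$G$ is minimal for some strictly monotone unitarily invariant norm;*
- (c) *$\sigma_i(G)=\tau_i$ for all $i$;*
- (d) *$G$ is minimal for every unitarily invariant norm.*

*Proof.* Every solution has $\sigma_i(G)\ge\tau_i$. It therefore attains all the minima exactly when $\|G\|_F^2=\sum_i\tau_i^2$. Since $G_l$ is minimal for the Frobenius norm, (i) follows.

If $a=0$, then $M=M_{22}$ and $\sigma_i(G_l)^2=\lambda_i(M)=\tau_i^2$. If $l=b$, then $W$ is square, so all $X(W)$ have the same singular values. By (4) these are the least possible. We have $l=b$ when $l=q$ or $l=\gamma$. For affinely independent data, Lemma 2 gives $a=0$ whenever $l\le q$. This proves (ii).

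Under (7), comparison with $G_l$ shows that (b) implies (c). Theorem 4 shows that (c) implies (d). Clearly (d) implies (a), and (a) implies (b). ∎

If $l>q$, then $a=q$ and $X(W)$ has rank $l$. Its $q$ largest singular values dominate those of $\Gamma_1$, which are those of $G_q$. Hence every solution with $l>q$ has strictly larger Frobenius and nuclear norms than $G_q$. The norm statements of [5, Theorem 8] thus follow from the case $l=q$ of Theorem 5.

For almost all data, Theorem 5 already covers every dimension in which the two norms agree.

**Theorem 6.** *Fix $m>n$, the class sizes, and $p\in[1,\infty)$ with $p\ne2$. For Lebesgue-almost every $A$, the Frobenius and Schatten $p$-norms have the same minimal solutions if $l\le q$ or $l=\gamma$, and have no common minimal solution if $q<l<\gamma$.*

*Proof.* Almost every $A$ has affinely independent columns, so the first assertion follows from Theorem 5.

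Let $q<l<\gamma$ and take $\Gamma$ from Lemma 2. Then $a=q\ge1$, $0<r<d$, and $M=(B^TB)^{-1}$. The map $A\mapsto M$ is the composition of the linear surjection $A\mapsto B$, the map $B\mapsto B^TB$, and inversion. Each is a submersion when $B$ has full column rank. Preimages of null sets are therefore null, and it suffices to prove the assertion for almost every positive definite $M$.

We may assume that $M_{22}$ has simple eigenvalues. Let $[W\ \ W_\perp]$ be an orthogonal matrix of its eigenvectors, with $W$ belonging to the $r$ smallest eigenvalues. Put

$$H=X(W)^TX(W)=\begin{bmatrix}M_{11}&M_{12}W\\W^TM_{21}&W^TM_{22}W\end{bmatrix},\qquad F=H^{p/2-1}.$$

If a common minimal solution exists, then by Lemma 1 this $W$ minimizes $\|X(W)\|_p^p=\operatorname{Trace}(H^{p/2})$.

For $E\in\mathbf R^{(d-r)\times r}$, move $W$ along the curve $(W+tW_\perp E)(I+t^2E^TE)^{-1/2}$. Since $W^TM_{22}W_\perp=0$, the derivative of $H$ at $t=0$ has zero diagonal blocks and upper right block $M_{12}W_\perp E$. The derivative of the objective is $p\operatorname{Trace}(F_{21}M_{12}W_\perp E)$, where $F_{21}$ is the lower left block of $F$. It vanishes for all $E$, so

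$$F_{21}M_{12}W_\perp=0.\tag{8}$$

Equation (8) defines a relatively closed subset of the matrices $M$ under consideration. For fixed $M_{22}$, use $M_{11}$, $M_{12}W$, and $M_{12}W_\perp$ as linear coordinates. The matrix $F$ does not depend on the last of these. If $F_{21}=0$, then $H=F^{2/(p-2)}$ is block diagonal, and so $M_{12}W=0$. Thus, whenever $M_{12}W\ne0$, equation (8) confines $M_{12}W_\perp$ to a proper subspace. By Fubini's theorem, (8) holds only on a null set. ∎

Although an exact common minimizer usually does not exist for $q<l<\gamma$, an approximate one always does.

**Theorem 7.**

(i) *For any data matrix and any $1\le l\le\gamma$, let $G$ be minimal for the Frobenius norm; for example, let $G=G_l$. Then, for all $G'\in\mathcal S_l$, all $1\le p\le\infty$, and all unitarily invariant norms,*

$$\|G\|_p\le2^{|1/p-1/2|}\|G'\|_p,\qquad \|G\|\le\sqrt2\,\|G'\|.\tag{9}$$

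(ii) *None of the constants in (9) can be lowered, even for two classes, four samples, and $l=2$.*

(iii) *For each $\theta<(1+1/\sqrt2)^{1/2}$ there are data of this size for which every element of $\mathcal S_2$ exceeds the minimum by a factor greater than $\theta$ in the nuclear norm or in the spectral norm.*

*Proof.* (i) By Lemma 1 we may take $G=X(W_0)$ and $G'=X(W)$. Interlacing gives

$$\sigma_i(\Gamma_2W_0)^2=\lambda_i(M_{22})\le\sigma_i(\Gamma_2W)^2,\qquad i=1,\dots,r.$$

Take thin singular value decompositions $\Gamma_2W_0=U_0\Sigma_0V_0^T$ and $\Gamma_2W=U\Sigma V^T$, ordered in the same way. Then $C=U_0\Sigma_0\Sigma^{-1}U^T$ has $\|C\|_\infty\le1$, and

$$X(W_0)=\mathcal T_C\big(X(W)\operatorname{diag}(I_a,VV_0^T)\big).$$

Lemma 3 yields (9).

(ii) By Lemma 2 there are data with $k=2$, $n=4$, and

$$\Gamma=[\,f_1\quad \alpha f_1+\delta f_3\quad f_2\,],\qquad 0<\delta<1.\tag{10}$$

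For $l=2$, $W$ is a unit vector $w=(w_1,w_2)^T$, and $M_{22}=\operatorname{diag}(\alpha^2+\delta^2,1)$. As $(\alpha,\delta)\to(1,0)$, the matrix $X(w)$ tends uniformly in $w$ to $[\,f_1\ \ w_1f_1+w_2f_2\,]$. The singular values of this limit are $(1\pm|w_1|)^{1/2}$. Its Schatten $p$-norm is $\sqrt2$ at $w=(1,0)^T$ and $2^{1/p}$ at $w=(0,1)^T$.

The Frobenius norm selects the first of these vectors, up to sign, if $\alpha=1-\delta$. It selects the second if $\alpha=1$. These two choices prove sharpness for $p\ge2$ and for $p\le2$, respectively. The cases $p=1,\infty$ give the factor $\sqrt2$.

(iii) In the same limit the spectral norm is $(1+|w_1|)^{1/2}$, with minimum $1$. The nuclear norm is $\sqrt2(1+|w_2|)^{1/2}$, with minimum $\sqrt2$. Since $\max\{|w_1|,|w_2|\}\ge1/\sqrt2$, uniform convergence and (4) give the assertion. ∎

Lemma 1 and Theorem 4 give the minimum Frobenius and spectral norms in every dimension. The nuclear norm behaves differently.

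**Theorem 8.** *Let the input be a labeled rational data matrix with $m>n$ and affinely independent columns. The entries are written in binary, and the number of classes is not fixed. Let $l=q+1$.*

(i) *It is NP-hard to decide whether $\min_{G\in\mathcal S_l}\|G\|_\star$ is less than a given rational number.*

(ii) *It is coNP-hard to decide whether some solution is minimal for both the Frobenius and nuclear norms.*

(iii) *It is coNP-hard to decide whether some solution is minimal for all unitarily invariant norms.*

The proof uses the NP-completeness of the clique problem [13] and the Motzkin–Straus theorem [14]. The latter states that a graph with edge set $\mathcal E$ and clique number $\omega$ satisfies

$$\max\Big\{\sum_{\{h,u\}\in\mathcal E}x_hx_u:\ x\ge0,\ \sum_hx_h=1\Big\}=\frac12\Big(1-\frac1\omega\Big).\tag{11}$$

We also use a logarithmic integral for the nuclear norm together with the determinant lemma. Shu [3] used these tools, and a cancellation of the first-order term, to prove hardness of the unbalanced Procrustes problem. His objective is maximized and contains a free quadratic term. Ours is minimized and has no such term, so the cancellation must take place inside the norm.

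*Proof.* Consider a graph on $\nu$ vertices with $\mathcal E\ne\emptyset$, and an integer $2\le\kappa\le\nu$. The question is whether $\omega\ge\kappa$. By adding isolated vertices, we may assume that $\nu+2$ is a perfect square. The proof has four parts.

- Argument 1 constructs the data.
- Argument 2 writes the nuclear norm as an integral.
- Argument 3 approximates this integral by a quartic form.
- Argument 4 recovers the answer to the clique question.

*Argument 1.* Number the $J=2|\mathcal E|$ pairs consisting of an edge $\{h,u\}$ and a sign by $j=1,\dots,J$. Let $j'$ denote the pair with the same edge as $j$ and the opposite sign. Let $T_j\in\mathbf Z^{(\nu-1)\times\nu}$ map $v$ to the vector whose entries are $v_h\pm v_u$ and the other $\nu-2$ coordinates of $v$.

For $|v|=1$ set $Q_j=|T_jv|^2=1\pm2v_hv_u$. Then $0\le Q_j\le2$, $Q_j+Q_{j'}=2$, and

$$\Phi(v):=\sum_{j=1}^JQ_j^2=J+8\sum_{\{h,u\}\in\mathcal E}v_h^2v_u^2.$$

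Write $\Phi_i=J+4(1-1/i)$ for positive integers $i$. Since $J\le\nu(\nu-1)$, we have $\Phi_i\le2\nu^2$. By (11),

$$\max_{|v|=1}\Phi(v)=\Phi_\omega.\tag{12}$$

Choose

$$K=5\nu^2,\qquad s_j=K^{4j},\qquad \eta=K^{-J-1},\qquad \varepsilon=\eta^2,\qquad \delta=\frac{\varepsilon^2}{16\nu^2},$$

$$\Lambda=\sum_{j=1}^JK^{2j},\qquad \beta=\varepsilon\Lambda-\frac{\varepsilon^2}{8}\Phi_\kappa+4\delta.$$

From $K^2\le\Lambda\le2K^{2J}$ and $2\le\Phi_\kappa\le2\nu^2$ we get $0<\beta<\varepsilon\Lambda<1$.

For $j\le J$ let $C_j=\eta K^{3j}T_j$. Obtain $C_{J+1}$ by stacking the matrices $\eta K^{2J+2+j}T_{j'}$, $j=1,\dots,J$. For $|v|=1$ we then have

$$|C_jv|^2=\varepsilon s_j^{3/2}Q_j\quad(1\le j\le J+1),\qquad Q_{J+1}:=\sum_{j=1}^JK^{-2(J+1-j)}Q_{j'}\le\frac2{K^2-1}.\tag{13}$$

Stack $C_1,\dots,C_{J+1}$ to form $C$, and let $q$ be its number of rows. By appending zero rows to $C_1$, make $n=q+\nu+2$ the next perfect square. Let $D=\operatorname{diag}(s_1I,\dots,s_{J+1}I)$ have the corresponding block sizes. Set

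$$\Gamma=\left[\begin{array}{c|cc}D&C&0\\0&\delta I_\nu&0\\0&0&\beta\end{array}\right],$$

and append two zero rows, so that $m=n+1$.

Take $k=q+1$ classes, one of size $\nu+2$ and the others of size one. All $n_i$ and $n$ are perfect squares, so $\Omega$ can be chosen rational. Indeed, the Householder reflection taking $f_1$ to a rational unit vector is rational, and its other columns are an orthonormal basis of that vector's orthogonal complement. Applied to $(1,\dots,1)^T/\sqrt{n_1}$, this gives $\Omega_w$. Applied to $(\sqrt{n_1},\dots,\sqrt{n_k})^T/\sqrt n$, it gives $\Omega_b$ in the basis of normalized class indicators.

Formula (5) now produces rational, affinely independent data in polynomial time. For $l=q+1$, the vertical line above separates $\Gamma_1$ from $\Gamma_2$, and $W$ is a unit vector $w=(v,\xi)\in\mathbf R^\nu\times\mathbf R$.

*Argument 2.* Since $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$ for $\sigma\ge0$,

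$$\|X\|_\star=\frac1\pi\int_0^\infty\log\det(I+t^{-2}XX^T)\,dt.$$

The matrix $X(w)X(w)^T$ is a rank-one update of $\Gamma_1\Gamma_1^T$. The determinant lemma gives

$$\Delta(v,\xi):=\|X(w)\|_\star-\operatorname{Trace}(D)=\frac1\pi\int_0^\infty\log\Big(1+y(t)+\frac{\delta^2|v|^2+\beta^2\xi^2}{t^2}\Big)dt,\tag{14}$$

where

$$y(t)=\sum_{j=1}^{J+1}\frac{|C_jv|^2}{s_j^2+t^2}.$$

In particular $\Delta(0,1)=\beta$. Concavity of the logarithm shows that, for $|v|=1$ and $|\xi|\le1$,

$$\Delta\big(\sqrt{1-\xi^2}\,v,\xi\big)\ge(1-\xi^2)\Delta(v,0)+\xi^2\beta.\tag{15}$$

*Argument 3.* We claim that

$$\Big|\Delta(v,0)-\varepsilon\Lambda+\frac{\varepsilon^2}8\Phi(v)\Big|\le2\delta\qquad\text{for }|v|=1.\tag{16}$$

For $s,s'>0$,

$$\frac1\pi\int_0^\infty\frac{dt}{s^2+t^2}=\frac1{2s},\qquad \frac1\pi\int_0^\infty\frac{dt}{(s^2+t^2)(s'^2+t^2)}=\frac1{2ss'(s+s')}.$$

By (13), the last block $C_{J+1}$ makes the integral of $y$ independent of $v$:

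$$\frac1\pi\int_0^\infty y\,dt=\frac\varepsilon2\sum_{j=1}^JK^{2j}(Q_j+Q_{j'})=\varepsilon\Lambda.$$

Similarly,

$$\frac1\pi\int_0^\infty y^2\,dt=\frac{\varepsilon^2}4(\Phi(v)+R),\qquad R=Q_{J+1}^2+2\sum_{i\ne j}Q_iQ_j\frac{\sqrt{s_is_j}}{s_i+s_j},$$

where the sum runs over ordered pairs in $\{1,\dots,J+1\}$. The last fraction is at most $K^{-2|i-j|}$. Hence

$$0\le R\le\frac{2+16(J+1)}{K^2-1}\le\frac{16\nu^2}{25\nu^4-1}\le\frac1{\nu^2}.$$

Also $0\le y(t)\le2\varepsilon\sum_{j\ge1}K^{-2j}\le\varepsilon$, which implies

$$y-\frac{y^2}2\le\log(1+y)\le y-(1-\varepsilon)\frac{y^2}2.$$

For $\xi=0$, the integrand of (14) lies between $\log(1+y)$ and $\log(1+y)+\log(1+\delta^2/t^2)$. Integration gives

$$\varepsilon\Lambda-\frac{\varepsilon^2}8\Big(\Phi(v)+\frac1{\nu^2}\Big)\le\Delta(v,0)\le\varepsilon\Lambda-\frac{\varepsilon^2}8(1-\varepsilon)\Phi(v)+\delta.$$

Finally, $\varepsilon\Phi(v)\le2\nu^2/K^2\le1/(2\nu^2)$, so $\varepsilon^3\Phi(v)/8\le\delta$. This proves (16).

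*Argument 4.* For $|v|=1$, the inequality $4J+4+2j\ge6j$ for $j\le J$ gives

$$|Cv|^2\ge\varepsilon\sum_{j=1}^JK^{6j}(Q_j+Q_{j'})\ge2K^{4J-2}>\beta^2.$$

Thus $\beta^2$ is the simple smallest eigenvalue of $M_{22}=\operatorname{diag}(C^TC+\delta^2I,\beta^2)$. By Lemma 1, the solutions minimal for the Frobenius norm are the matrices $X_0Z$, where $X_0=X((0,1))$ and $Z$ is orthogonal. Their nuclear norm is the rational number $\operatorname{Trace}(D)+\beta$.

Suppose $\omega\ge\kappa$. By (12) and (16), some unit $v$ has $\Delta(v,0)\le\beta-2\delta$. The minimum nuclear norm is then less than $\operatorname{Trace}(D)+\beta$, and the Frobenius and nuclear norms have no common minimal solution.

Suppose $\omega<\kappa$. Then $\Phi(v)\le\Phi_{\kappa-1}\le\Phi_\kappa-4/\nu^2$ for every unit $v$, and (16) gives $\Delta(v,0)\ge\beta+2\delta$. By (15) and (4), $X_0$ is minimal for the nuclear norm. Its singular values are $\beta<1$ and the diagonal entries of $D$, which exceed $1$. Therefore

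$$\|X_0\|_{(j)}=\|\Gamma_1\|_{(j)}\le\|X(w)\|_{(j)},\qquad 1\le j\le q.$$

The remaining Ky Fan norm is the nuclear norm. By Fan dominance and (4), $X_0$ is minimal for every unitarily invariant norm.

These two cases prove (i), (ii), and (iii). ∎

The reduction uses numbers of exponentially different magnitudes. It does not prove strong NP-hardness or hardness of approximation within a constant factor.

To summarize, for almost all data the dimensions fall into two ranges. For $l\le q$ and $l=\gamma$, the matrix $G_l$ has the least possible singular values and is minimal for every unitarily invariant norm. For $q<l<\gamma$, the minimal solution depends on the norm, but $G_l$ loses at most a factor $\sqrt2$.

## 4. An algorithm and an example.

### 4.1. A ULDA algorithm for all dimensions.

The matrices $G_l$ are nested, so one computation supplies all of them.

**Algorithm 1** (ordered ULDA).
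**Input:** data matrix $A$ and class labels.
**Output:** $G_1,\dots,G_\gamma$.

1. Compute $\Gamma$ satisfying (2) as in [7]. For affinely independent data, one may instead compute the thin QR factorization $A\Omega=UR$ and set $\Gamma=UR^{-T}$.
2. Multiply each block of columns with equal $\rho_i$ by its matrix of right singular vectors, ordered by nondecreasing singular value.
3. Return the first $l$ columns as $G_l$.

With the usual operation counts for dense factorizations, the cost is $O(mn^2)$. For affinely independent data the blocks in step 2 have the known sizes $k-1$ and $n-k$. For $l\ge q$, the output also reproduces the nearest-centroid rule of section 2, by [5, Theorem 7], since its columns lie in $\operatorname{range}(S_t)$.

*Remark 1.* For affinely independent data, the first $q$ columns of the output are rescaled null space LDA vectors [8]. Qu and Pei [2] obtain these directions, in the same order, as a limit of vanishing ridge regularization. What is added here is the comparison of $G_l$ with all of $\mathcal S_l$, in every dimension and every unitarily invariant norm.

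### 4.2. An exact example.

Let the first two columns of

$$A=\frac12\begin{bmatrix}1&1&-1&-1\\1&-1&-1&1\\0&-4&4&0\\0&0&0&0\\0&0&0&0\end{bmatrix}$$

form one class and the last two form another. Then $q=1$, $\gamma=3$, and (10) holds with $\alpha=1$ and $\delta=1/2$. For $l=2$, Algorithm 1 gives $G_2=[f_1\ \ f_2]$, up to column signs.

The function

$$\|X(w)\|_\star^2=2+\frac{w_1^2}4+2\sqrt{1-\frac{3w_1^2}4}$$

is concave in $w_1^2$, with endpoint values $4$ and $13/4$. Hence $G'=[f_1\ \ f_1+f_3/2]$ is minimal for the nuclear norm. Theorem 4 gives $\tau_1^2=(9-\sqrt{65})/8$ and $\tau_2^2=1$. Table 1 shows that each of the two solutions attains one of these values.

**Table 1.** *Two solutions with $l=2$. An asterisk marks a minimum over $\mathcal S_2$.*

| Solution | Frobenius norm | Nuclear norm | $\sigma_1^2$ | $\sigma_2^2$ |
|---|---|---|---|---|
| $G_2$ | $\sqrt2$ (∗) | $2$ | $1$ | $1$ (∗) |
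| $G'$ | $3/2$ | $\sqrt{13}/2$ (∗) | $(9-\sqrt{65})/8$ (∗) | $(9+\sqrt{65})/8$ |

### 4.3. Conclusions.

The minimum-norm theorem of [5] is one case of a statement about all singular values, valid exactly under condition (7). For almost all data, the agreement of the Frobenius and nuclear norms holds precisely for $l\le q$ and $l=\gamma$. For all data, Algorithm 1 is within $\sqrt2$ of the minimum in every dimension and every unitarily invariant norm, although exact nuclear norm minimization is NP-hard at $l=q+1$ when the number of classes may grow.

The best factor that an arbitrary selection rule can guarantee for all these norms at once remains open. Theorem 7 places it between $(1+1/\sqrt2)^{1/2}\approx1.307$ and $\sqrt2\approx1.414$.
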